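\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Forgetting the initial error in stochastic gradient methods]{Scheduled stochastic gradient methods with $O(1/k)$ noise error at every query forget the initial error only polynomially}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error bounds for stochastic gradient methods on $\mu$-strongly convex, $L$-smooth functions take the form $b_k\Delta+s_k\sigma^2/\mu$, where $\Delta$ is the initial gap and $\sigma^2$ bounds the variance. We ask how fast $b_k$ can decay if $\Delta$ and $\sigma$ are unknown and the bound must hold at every point where a gradient is evaluated. For $\kappa=L/\mu\ge3$ and nonincreasing $s_k$, we prove that $b_n\ge c\exp(-40\sum_{k\le n}\min\{s_k,\kappa^{-1/2}\})$ for every method whose updates are differentiable at zero gradients. This covers all prescribed or random schedules of learning rates and momentum, with unlimited memory. In particular, $s_k=p/(k+1)$ allows no better than $b_n=n^{-O(p)}$. Whenever $s_k\ge16/(k+1)$, the accelerated method of Laborde and Oberman, with a suitable schedule, matches the lower bound up to absolute constants in the exponent and the prefactor. Differentiability cannot be dropped: with one data-dependent switch, the same method has $b_n=e^{-n/(16\sqrt\kappa)}$ and $s_n=O(1/n)$ at every query after the first $O(\sqrt\kappa\log 2\kappa)$.
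\end{abstract}

\maketitle

\section{Introduction}

Laborde and Oberman \cite{LO} obtained an accelerated stochastic gradient method by discretizing a system of ODEs for Nesterov's method with a variable learning rate. In the strongly convex case its last iterate has error $O(\sigma^2/(\mu k))$, with a constant independent of the smoothness. Their algorithm has two phases. The learning rate is held constant until the initial error has fallen, exponentially fast, to the noise level. Afterwards it decreases like $1/k$. The time of the switch depends on the initial error and on the variance, which are usually unknown. If the first phase is omitted, the initial error decays only like $k^{-2}$.

We ask whether a better schedule, or a method with more momentum terms, could give both rates at once. The answer is no. We prove a lower bound which relates the decay of the initial error to the accumulated noise error, and it shows that the one-step Lyapunov inequality of \cite{LO} gives the best exchange between the two, up to absolute constants. We then show by an example that a data-dependent switch can give both rates.

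\subsubsection*{Notation:}
The function $f:\R^d\to\R$ is $\mu$-strongly convex and $L$-smooth, with minimizer $x^*$ and minimum $f^*$. The starting point is $y_0$. We write
\[
\kappa=L/\mu,\qquad q=\kappa^{-1/2},\qquad \Delta=f(y_0)-f^*.
\]
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Stochastic gradient methods}
At step $k\ge0$ a method queries a point $y_k$ and receives
\begin{equation}\label{oracle}
g_k=\nabla f(y_k)+e_k,\qquad \E[e_k\mid\F_k]=0,\qquad \E[|e_k|^2\mid\F_k]\le\sigma^2,
\end{equation}
where $\F_k$ is the history before $g_k$ is drawn. A method is a sequence of measurable maps
\[
y_k=y_0+\Phi_k(g_0,\dots,g_{k-1}).
\]
The maps may depend on $\mu$, $L$, $y_0$ and an independent random seed, but not on $\Delta$ or $\sigma$. We study guarantees of the form
\begin{equation}\label{G}\tag{G}
\E[f(y_k)-f^*]\le b_k\,\Delta+s_k\,\frac{\sigma^2}{\mu},
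\end{equation}
required for all $f$, $y_0$, $\sigma$ and all noise satisfying \eqref{oracle}. We call $(s_k)$ the \emph{noise budget}. The sequence $(b_k)$ measures how fast the initial error is forgotten.

\begin{definition}
A method is \emph{scheduled} if, for almost every seed, each $\Phi_k$ is linear. It is \emph{regular} if, for almost every seed, each $\Phi_k$ vanishes at $0$ and is differentiable at $0$.
\end{definition}

Stochastic gradient descent (SGD), the heavy ball method and Nesterov's method are scheduled for any choice of coefficients which does not depend on the gradients. So are their variants with longer memory, with restarts at prescribed times, or with prescribed mini-batches, where each sample counts as a query. Regular methods also include AdaGrad and Adam with a positive constant in the denominator, and gradient clipping at prescribed positive thresholds.

It matters that \eqref{G} concerns the points where gradients are evaluated. For SGD these are the last iterates, and the bounds of \cite{LO} hold at these points up to a factor of two (Proposition~\ref{prop:diss}). A method which may query poor points while reporting an old checkpoint can obtain both rates by the doubling trick.

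\subsection{The optimal rate of forgetting}
Without knowledge of $\Delta$, $\sigma$ or the horizon, Ghadimi and Lan \cite{GL12} obtained $s_k=O(1/k)$ with $b_k$ of order $k^{-2}$. Cohen, Diakonikolas and Orecchia \cite{CDO} reached any power $k^{-p}$, with constants that grow with $p$. Aybat, Fallah, G\"urb\"uzbalaban and Ozdaglar \cite[Corollary 3.7]{AFGO} obtained $b_k=O(k^{-p})$ and $s_k=O(p/k)$ after an initial stage.

We determine the trade-off for a general budget. Set
\begin{equation}\label{Sigma}
\Sigma_n=\sum_{k=0}^n\min\Big\{s_k,\frac1{\sqrt\kappa}\Big\}.
\end{equation}
Suppose that $\kappa\ge3$, and that $s_k\ge16/(k+1)$ is nonincreasing. For $n\ge1$, let $b_n^*$ be the infimum of $b_n$ over regular methods with this budget. Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\begin{equation}\label{main}
e^{-56}\exp(-40\,\Sigma_n)\;\le\; b_n^*\;\le\;4\exp(-\Sigma_n/8).
\end{equation}
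The lower bound uses only one-dimensional quadratics with independent, bounded noise. The upper bound is achieved for all $n$ at once by the method of \cite{LO}, with a schedule computed from the budget. We have not optimized the constants.

For regular methods, therefore, the noise constant must grow linearly with the power $p$. Moreover, no regular method with $s_k\to0$ has an exponentially decaying $b_k$. Further cases are listed in Table~\ref{tab}.

\begin{table}[h]
\caption{Top: the best forgetting by regular methods, as $n\to\infty$ with $\kappa\ge3$ and the budget fixed. Bottom: guarantees with a noise term of order $1/n$, for large $n$. All methods know $\mu$ and $L$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
$s_k$ & $p/(k+1)$, $p\ge16$ & $16\log(k+e)/(k+1)$ & $16(k+1)^{-\alpha}$, $0<\alpha<1$\\
\hline
$b_n^*$ & $n^{-\Theta(p)}$ & $n^{-\Theta(\log n)}$ & $\exp(-\Theta(n^{1-\alpha}))$\\
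\hline
\end{tabular}

\vspace{.3cm}
\begin{tabular}{|l|c|c|c|}
\hline
 & Also needs & $b_n$ & $s_n$\\
\hline
\cite{GL13}, \cite{LO} & $\Delta$ and $\sigma$ & $e^{-\Omega(n/\sqrt\kappa)}$ & $O(1/n)$\\
\cite[Corollary 3.8]{AFGO} & the horizon $n$ & $e^{-\Omega(n/\sqrt\kappa)}$ & $O(1/n)$\\
\cite[Corollary 3.7]{AFGO} & nothing & $O(n^{-p})$ & $O(p/n)$\\
Theorem~\ref{thm:adaptive} (not regular) & nothing & $e^{-n/(16\sqrt\kappa)}$ & $O(1/n)$\\
\hline
\end{tabular}
\end{table}

\subsection{Nesterov's method with a data-dependent switch}
In terms of $a_k=\sqrt\mu\,h_k\in(0,q]$, where $h_k$ is the learning rate of \cite{LO}, their method reads
\begin{equation}\label{ASGD}\tag{A-SGD}
y_k=\frac{x_k+a_kv_k}{1+a_k},\qquad
x_{k+1}=y_k-\frac{a_kq}{\mu}\,g_k,\qquad
v_{k+1}=(1-a_k)v_k+a_ky_k-\frac{a_k}{\mu}\,g_k,
\end{equation}
with $x_0=v_0=y_0$. We also call $a_k$ the learning rate.

We run \eqref{ASGD} with cyclic learning rates for as long as the queries stay in a shrinking ball around the latest checkpoint. At the first exit we return to the checkpoint and use $a_k=2/k$ from then on. Theorem~\ref{thm:adaptive} shows that
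\begin{equation}\label{adaptive}
\E[f(y_n)-f^*]\le \exp\Big(-\frac{n}{16\sqrt\kappa}\Big)\Delta+\frac{602\,\sigma^2}{\mu n}
\end{equation}
for all $n\ge T$, where $T=O(\sqrt\kappa\log2\kappa)$. The method needs only $\mu$ and $L$, and the only assumption on the noise is \eqref{oracle}.

\subsection{Outline of our approach}
On a quadratic with curvature $\lambda$, a scheduled method multiplies the initial displacement by a polynomial $P_n(\lambda)$ with $P_n(0)=1$. Classical lower bounds use only the degree of this polynomial \cite{NY,AS}. Our main observation is that the noise budget restricts it much further.

Let $G$ be the triangular matrix which describes the response of the iterates to the noise at curvature $\mu$. Changing the curvature by $z$ has the same effect as adding gradient errors equal to $z$ times the displacement of the iterates. Hence the polynomials at curvature $\mu+z$ are given by the resolvent $(I+zG)^{-1}$. The accumulated noise error bounds $\|G\|_F^2$, and an inequality of Carleman \cite{Car} then bounds the resolvent for complex $z$, independently of the size of the matrix. A polynomial which equals $1$ at the origin and is of moderate size on a disc cannot be very small on an interval in that disc. The early steps, at which $s_k>q$, are handled by a degree bound instead. This produces the minimum in \eqref{Sigma}.

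\subsection{Other related work}
The closest lower bounds concern constant parameters. Mohammadi, Razaviyayn and Jovanovi\'c \cite{MRJ} bound from below the product of settling time and stationary variance for two-step momentum methods. Van Scoy and Lessard \cite{VL} design time-invariant methods for this trade-off and study their optimality numerically. A vanishing noise error calls for time-varying coefficients, to which these stationary analyses do not apply.

Vaswani, Dubois-Taine and Babanezhad \cite{VDB} adapt to the noise using a known horizon, and show that polynomially decreasing step sizes lose linear convergence. Other costs of an unknown horizon have been proved for the last iterate of SGD, for least squares in \cite{GKKN} and for Lipschitz convex functions in \cite{KS}. The form of our lower bound resembles a theorem on bandits by Bubeck, Munos and Stoltz \cite{BMS}, in which small cumulative regret prevents fast decay of simple regret. Their bound is information-theoretic. Ours cannot be, in view of \eqref{adaptive}.

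Tests for deciding when to decrease the learning rate go back at least to Pflug \cite{Pf}, and a test based on distances was proposed in \cite{PDF}. Our example also borrows cycles of doubling length \cite{LH}, and schedules which are constant for half of the horizon and then decrease \cite{AFGO,St}. For smooth convex functions, Ji and Lan \cite{JL} adapt to the variance and the horizon by means of adaptive mini-batches.

\medskip
\noindent\textbf{Organization:}
Section~\ref{sec:linear} reduces a regular method to a triangular linear system. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} gives the matching schedule, and Section~\ref{sec:adaptive} treats the method with a switch. In the proofs we take $\mu=1$, so that $L=\kappa$. This is achieved by dividing $f$, $g_k$ and $\sigma$ by $\mu$.

\section{Derivation of the linear model}\label{sec:linear}

\subsection{Linearization of a regular method}
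Let $\mu=1$, fix $n\ge1$, and start a regular method at $y_0=0$.

We may assume that $d=1$. Indeed, given a function $f$ of one variable, run the method on $f(y^1)+\frac12\sum_{i\ge2}(y^i)^2$, with noise in the first coordinate only. By induction and the chain rule, each iterate is a function of the first coordinates of the earlier gradients, and this function vanishes and is differentiable at $0$. So the first coordinate is a regular method on $\R$, and it inherits \eqref{G}.

Define a strictly lower triangular matrix $H=(H_{kj})_{0\le k,j\le n}$, depending on the seed, by
\[
\Phi_k(g)=-\sum_{j<k}H_{kj}g_j+o(|g|).
\]
For $\lambda\in\mathbb C$, with $\one$ the vector of ones, set
\[
P(\lambda)=(I+\lambda H)^{-1}\one,\qquad G(\lambda)=(I+\lambda H)^{-1}H .
\]
The entry $P_k$ is a polynomial of degree at most $k$, with $P_k(0)=1$. The matrix $G(\lambda)$ is strictly lower triangular. We denote its $k$th row by $G_k(\lambda)$.

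\begin{proposition}\label{prop:linear}
Suppose that a regular method satisfies \eqref{G} for $0\le k\le n$. Then for these $k$ and all $\lambda\in[1,\kappa]$,
\begin{equation}\label{moments}
\E[P_k(\lambda)^2]\le b_k,\qquad \E[|G_k(\lambda)|^2]\le\frac{2s_k}{\lambda}.
\end{equation}
\end{proposition}

\begin{proof}
First take $f(y)=\frac\lambda2(y+\varepsilon)^2$ and $\sigma=0$. For a fixed seed, induction on $k$ shows that $(y_k+\varepsilon)/\varepsilon$ has a limit $Y_k$ as $\varepsilon\to0$, and that $Y=\one-\lambda HY$. Thus $Y=P(\lambda)$. Since $f(y_k)/\Delta=((y_k+\varepsilon)/\varepsilon)^2$, Fatou's lemma gives the first bound.

Next take $f(y)=\frac\lambda2y^2$ and $e_k=\varepsilon\xi_k$, where the $\xi_k$ are independent random signs. Now $\Delta=0$ and $\sigma=\varepsilon$. For fixed seed and signs, $y_k/\varepsilon$ has a limit $Y_k$, and $Y=-H(\lambda Y+\xi)$. Thus $Y=-G(\lambda)\xi$. Fatou's lemma gives $\frac\lambda2\E[|G_k(\lambda)|^2]=\frac\lambda2\E[Y_k^2]\le s_k$.
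\end{proof}

This is the only use of \eqref{G} in the lower bound, so the guarantee is needed only for small $\Delta$ and $\sigma$.

\subsection{Transition to complex curvature}
Two identities connect the polynomials to the noise. The first is $P(\lambda)=\one-\lambda G(\lambda)\one$. The row $G_k$ has at most $k$ nonzero entries, so \eqref{moments} gives
\begin{equation}\label{apriori}
\E[(P_k(\lambda)-1)^2]\le2\lambda k s_k,\qquad \lambda\in[1,\kappa].
\end{equation}
For the second, write $G=G(1)$ and multiply $(I+H+zH)P(1+z)=\one$ by $(I+H)^{-1}$:
\begin{equation}\label{resolvent}
(I+zG)\,P(1+z)=P(1)=(I-G)\one,\qquad z\in\mathbb C.
\end{equation}

\section{Lower bound for regular methods}\label{sec:lower}

We first bound $P_n$ on a complex disc, and then show that it cannot be too small on $[1,3]$. Besides $\Sigma_n$ from \eqref{Sigma}, we use the full sum $S_n=\sum_{k=0}^ns_k$.

\subsection{Growth of the residual polynomial}

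\begin{proposition}\label{prop:growth}
Let $\kappa\ge3$, and suppose that a regular method satisfies \eqref{G} for $0\le k\le n$. For every complex $z$ with $|z|\le2$,
\begin{equation}\label{growth1}
\E\log^+|P_n(1+z)|\le1+5S_n+\tfrac12\log(n+1).
\end{equation}
If in addition $s_0\ge\dots\ge s_n$ and $s_n\le q$, then
\begin{equation}\label{growth2}
\E\log|P_n(1+z)|\le7+5\Sigma_n .
\end{equation}
\end{proposition}

We need two lemmas. The first is the triangular case of Carleman's inequality \cite{Car}. The second is a weighted form of Bernstein's lemma on the growth of polynomials; see \cite{Ra} for the classical form.

\begin{lemma}[Growth of the resolvent]\label{lem:carleman}
If $K$ is a strictly lower triangular complex matrix, then $\|(I+K)^{-1}\|^2\le\exp(1+\|K\|_F^2)$.
\end{lemma}

\begin{proof}
Let $d_1\ge\dots\ge d_N$ be the squared singular values of $I+K$. Their product is $1$ and their sum is $N+\|K\|_F^2$. Since $x\le e^{x-1}$,
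\[
\frac1{d_N}=\prod_{i<N}d_i\le\exp\Big(\sum_{i<N}(d_i-1)\Big)\le\exp(1+\|K\|_F^2).\qedhere
\]
\end{proof}

\begin{lemma}[Growth of a polynomial]\label{lem:bernstein}
Let $\kappa\ge3$, and let $R$ be a random vector-valued polynomial of degree at most $m$. If $\E|R(z)|\le M(1+z)^{3/2}$ for all $z\in[0,\kappa-1]$, then $\E|R(z)|\le15Me^{4mq}$ for all complex $z$ with $|z|\le2$.
\end{lemma}

\begin{proof}
Put $\ell=\kappa-1$ and
\[
z(w)=-\frac{\ell(1-w)^2}{4w},\qquad W(w)=1+\frac{\sqrt\ell}2(1-w),\qquad F(w)=\frac{w^mR(z(w))}{W(w)^3}.
\]
The numerator of $F$ is a polynomial in $w$, and $\operatorname{Re}W\ge1$ on the closed unit disc. So $F$ is holomorphic near that disc. If $|w|=1$, then $z(w)=\ell|1-w|^2/4\in[0,\ell]$ and $|W(w)|^2\ge1+z(w)$, whence $\E|F(w)|\le M$. By the Poisson formula, the same bound holds for $|w|<1$.

Let $|z|\le2$. The two roots of $z(w)=z$ have product $1$, so one of them satisfies $0<|w|\le1$. For this root, $\frac{\sqrt\ell}2|1-w|=\sqrt{|z||w|}\le\sqrt{2|w|}$. Therefore $|W(w)|^3\le(1+\sqrt2)^3<15$, and
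\[
\log\frac1{|w|}\le\frac{1-|w|}{\sqrt{|w|}}\le\sqrt{\frac8\ell}\le4q,
\]
where the last step uses $\ell\ge2\kappa/3$. The claim follows from $R(z)=w^{-m}W(w)^3F(w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
By \eqref{resolvent} and Lemma~\ref{lem:carleman}, for $|z|\le2$,
\[
|P_n(1+z)|\le\exp\big(\tfrac12+2\|G\|_F^2\big)\,(1+\|G\|_F)\sqrt{n+1}.
\]
The right side is at least $1$. Also $\E\|G\|_F^2\le2S_n$ by \eqref{moments}, and $\log(1+t)\le\frac12+\frac12t^2$. This proves \eqref{growth1}.

We turn to \eqref{growth2}. Let $m\le n$ be the first index with $s_m\le q$, and write $\Sigma=\Sigma_n$ and $A=1+\sqrt{2\Sigma}$. By monotonicity,
\begin{equation}\label{split}
\Sigma=mq+\sum_{k=m}^ns_k,\qquad ks_k\le\Sigma\quad(m\le k\le n).
\end{equation}

\emph{Step 1: separate the first $m$ queries.} Set
\[
U(z)=(P_k(1+z))_{m\le k<n},\qquad K=(G_{kj})_{m\le k,j<n},\qquad \Gamma=(G_{nj})_{m\le j<n},
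\]
with $\Gamma$ a row vector. If $m=n$ these are empty, and the terms containing them below are zero. Define
\begin{equation}\label{Rdef}
R(z)=(I+zK)U(z),\qquad R_n(z)=P_n(1+z)+z\,\Gamma U(z).
\end{equation}
Index the entries of $R$ by $m\le k<n$. Row $k$ of \eqref{resolvent} says that
\[
R_k(z)=P_k(1)-z\sum_{j<m}G_{kj}P_j(1+z),\qquad m\le k\le n .
\]
Hence $R$ and $R_n$ have degree at most $m$.

\emph{Step 2: estimate on the real interval.} Let $\lambda=1+z\in[1,\kappa]$. By \eqref{apriori}, \eqref{split} and Minkowski's inequality, $\E[P_k(\lambda)^2]\le\lambda A^2$ for $m\le k\le n$. In particular $\E|U(z)|^2\le n\lambda A^2$. By \eqref{moments} and \eqref{split},
\begin{equation}\label{Kbound}
\E\|K\|_F^2\le2(\Sigma-mq),\qquad n\,\E|\Gamma|^2\le2\Sigma .
\end{equation}
Apply the Cauchy--Schwarz inequality in \eqref{Rdef}. It shows that both $\E|R(z)|/\sqrt n$ and $\E|R_n(z)|$ are at most
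\[
(1+z\sqrt{2\Sigma})\sqrt\lambda\,A\le A^2\lambda^{3/2}.
\]

\emph{Step 3: pass to the disc.} Let $|z|\le2$. Lemma~\ref{lem:bernstein} gives
\begin{equation}\label{Rdisc}
\E\big[|R_n(z)|+|R(z)|/\sqrt n\big]\le30A^2e^{4mq}.
\end{equation}
From \eqref{Rdef} we have $P_n(1+z)=R_n(z)-z\,\Gamma(I+zK)^{-1}R(z)$. So by Lemma~\ref{lem:carleman},
\[
|P_n(1+z)|\le\exp\big(\tfrac12+2\|K\|_F^2\big)\,\big(1+2\sqrt n\,|\Gamma|\big)\,\big(|R_n(z)|+|R(z)|/\sqrt n\big).
\]
Take logarithms and expectations, and apply Jensen's inequality to each of the last two factors. With \eqref{Kbound} and \eqref{Rdisc}, this yields
\begin{align*}
\E\log|P_n(1+z)|&\le\tfrac12+4(\Sigma-mq)+\log(2A)+\log(30A^2)+4mq\\
&\le5+3\log A+4\Sigma .
\end{align*}
Finally, $3\log(1+t)\le3\log2+\frac32(t-1)\le2+\frac12t^2$ for $t\ge0$, so $3\log A\le2+\Sigma$.
\end{proof}

\subsection{Lower bound for the last iterate}

\begin{theorem}\label{thm:lower}
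Let $\kappa\ge3$ and $n,d\ge1$. Suppose that a regular method on $\R^d$ satisfies \eqref{G} for $0\le k\le n$. If $s_0\ge\dots\ge s_n$, then
\begin{equation}\label{lower1}
b_n\ge e^{-56}\exp\Big(-40\sum_{k=0}^n\min\Big\{s_k,\frac1{\sqrt\kappa}\Big\}\Big).
\end{equation}
Without any monotonicity assumption,
\begin{equation}\label{lower2}
b_n\ge\frac{e^{-8}}{(n+1)^4}\exp\Big(-40\sum_{k=0}^ns_k\Big).
\end{equation}
\end{theorem}

\begin{proof}
We follow the argument of the two-constants theorem \cite{Ra}. Consider the harmonic measure of the half disc $\{|\zeta|<1,\ \operatorname{Im}\zeta>0\}$, seen from $\zeta_0=i/\sqrt2$. The bounded harmonic function $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ equals $1$ on the arc and $0$ on the diameter. So the arc has measure
\[
\theta=\frac4\pi\arctan\frac1{\sqrt2}<\frac45,
\]
where the inequality follows from $\tan^2(\pi/5)=5-2\sqrt5>\frac12$. Let $\nu$ be the image of this measure under $z=2\zeta^2$. It gives mass $\theta$ to the circle $|z|=2$ and mass $1-\theta$ to the interval $[0,2]$.

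For each seed, $\log|P_n(1+2\zeta^2)|$ is subharmonic, and its value at $\zeta_0$ is $\log|P_n(0)|=0$. Hence
\begin{equation}\label{submean}
0\le\int\log|P_n(1+z)|\,d\nu(z).
\end{equation}
By \eqref{growth1} the positive part of the integrand is integrable jointly in $z$ and the seed, so we may take expectations inside the integral. On $[0,2]$, Jensen's inequality and \eqref{moments} give $\E\log|P_n(1+z)|\le\frac12\log b_n$. If $M\ge0$ is an upper bound for the same expectation on the circle, then
\[
0\le\theta M+\tfrac12(1-\theta)\log b_n,\qquad\text{and so}\qquad b_n\ge e^{-8M}.
\]
Taking $M$ from \eqref{growth1} proves \eqref{lower2}. Taking $M$ from \eqref{growth2} proves \eqref{lower1} when $s_n\le q$.

If the budget is nonincreasing and $s_n>q$, then $\Sigma_n=(n+1)q$. Apply Lemma~\ref{lem:bernstein} to $P_n(1+z)$, with $m=n$ and $M=\sqrt{b_n}$. At $z=-1$ it gives $1\le15\sqrt{b_n}\,e^{4nq}$, which implies \eqref{lower1}.
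\end{proof}

For a budget of order $1/k$ the forgetting is therefore polynomial. For deterministic scheduled methods, this can be seen on a single function, independent of $n$.

\begin{corollary}\label{cor:poly}
Let $\kappa\ge3$ and $p>0$. If a regular method satisfies \eqref{G} for all $k$ with $s_k=p/(k+1)$, then
\[
b_n\ge e^{-56}\Big(1+\frac{n+1}{p\sqrt\kappa}\Big)^{-80p},\qquad n\ge1.
\]
Suppose in addition that the method is deterministic and scheduled, with $d=1$ and $y_0=0$. Then for almost every $\lambda\in[\mu,3\mu]$ there is $r<\infty$ such that, on $f(y)=\frac\lambda2(y-x^*)^2$ with exact gradients, $f(y_n)\ge n^{-r}\Delta$ for infinitely many $n$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{lower1} and
\[
\Sigma_n\le\sum_{j=1}^{n+1}\frac{2p}{j+p\sqrt\kappa}\le2p\log\Big(1+\frac{n+1}{p\sqrt\kappa}\Big).
\]
For the second, linearity gives $f(y_n)=P_n(\lambda)^2\Delta$. By \eqref{apriori}, $|P_n|\le C:=1+\sqrt{6p}$ on $[1,3]$. So for $n\ge2$ the functions
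\[
\varphi_n(z)=\frac{\log C-\log|P_n(1+z)|}{\log n}
\]
are nonnegative on $[0,2]$. By \eqref{submean} and \eqref{growth1}, the integrals $\int_{[0,2]}\varphi_n\,d\nu$ are bounded in $n$. Fatou's lemma gives $\liminf\varphi_n<\infty$ at $\nu$-almost every point of $[0,2]$. On this interval $\nu$ has the same null sets as Lebesgue measure.
\end{proof}

\begin{remark}
Momentum methods are often written with a second sequence $x_{k+1}=y_k-\alpha_kg_k/L$, with prescribed $\alpha_k\in[0,1]$. Suppose that \eqref{G} is known only for $x_{k+1}$ in place of $y_k$, and that $\kappa\ge6$. The proof of \eqref{lower2} uses only quadratics with $\lambda\in[\mu,3\mu]$. On these,
\[
x_{k+1}-x^*=(1-\alpha_k\lambda/L)(y_k-x^*)-\alpha_ke_k/L,
\]
so $\E[f(y_k)-f^*]\le4\,\E[f(x_{k+1})-f^*]$. Thus \eqref{lower2} holds with $4b_n$ and $4s_k$ in place of $b_n$ and $s_k$. This covers the three-coefficient form of the method in \cite{LO}, with arbitrary momentum coefficients $\beta_k$ and $\gamma_k$.
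\end{remark}

\begin{remark}
Some gap between $\mu$ and $L$ is needed. If $\kappa=1$, then SGD with step size $1/(\mu(k+1))$ has $b_k=0$ and $s_k=1/(2k)$ for all $k\ge1$.
\end{remark}

\section{Accelerated method: scheduled learning rate}\label{sec:upper}

We now show that \eqref{ASGD} matches \eqref{lower1}. In the analysis we take $x^*=0$ and $f^*=0$, as well as $\mu=1$. We use the standard inequalities
\begin{equation}\label{standard}
|x|^2\le2f(x)\le|\nabla f(x)|^2\le2\kappa f(x),\qquad f(x+h)\le2f(x)+\kappa|h|^2 .
\end{equation}
The last one follows from smoothness and $\langle\nabla f(x),h\rangle\le f(x)+\frac\kappa2|h|^2$.

\subsection{Dissipation of the Lyapunov function}
As in \cite{LO}, let
\[
E_k=f(x_k)+\tfrac12|v_k|^2,\qquad\text{so that}\qquad E_0\le2\Delta .
\]
The case $r=0$ of \eqref{diss} below is the dissipation inequality of \cite[Section 3]{LO}. The case $r>0$ separates the initial error from the noise along each trajectory, which is needed in Section~\ref{sec:adaptive}.

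\begin{proposition}\label{prop:diss}
Consider one step of \eqref{ASGD} with $0<a_k\le q$. Then $f(y_k)\le2E_k$, and for every $r\ge0$,
\begin{equation}\label{diss}
\E\Big[\big(\sqrt{E_{k+1}}-r\sqrt{1-a_k}\big)_+^2\,\Big|\,\F_k\Big]\le(1-a_k)\big(\sqrt{E_k}-r\big)_+^2+a_k^2\sigma^2 .
\end{equation}
\end{proposition}

\begin{proof}
We omit the index $k$. By convexity $f(x/(1+a))\le f(x)$. Hence \eqref{standard} gives $f(y)\le2f(x)+\kappa a^2|v|^2\le2E$.

Write $\bar g=\nabla f(y)$ and $u=(1-a)v+ay$. The step without noise leads to $\bar x=y-aq\bar g$ and $\bar v=u-a\bar g$. Since $\kappa q^2=1$ and $a\le q$, smoothness gives $f(\bar x)\le f(y)-\frac{a^2}2|\bar g|^2$. The definition of $y$ gives $au=ay+(1-a)(y-x)$. Therefore
\begin{align*}
\bar E:=f(\bar x)+\tfrac12|\bar v|^2
&\le f(y)-\langle\bar g,au\rangle+\tfrac12|u|^2\\
&\le a\big[f(y)-\langle\bar g,y\rangle+\tfrac12|y|^2\big]
+(1-a)\big[f(y)+\langle\bar g,x-y\rangle+\tfrac12|v|^2\big]\\
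&\le(1-a)E .
\end{align*}
In the last step, the first bracket is nonpositive by strong convexity, and the second is at most $E$ by convexity.

With noise, the new state is $(\bar x-aqe,\bar v-ae)$. Put $\eta=-\frac12(q\nabla f(\bar x)+\bar v)$. By smoothness, for every $e\in\R^d$,
\[
0\le f(\bar x-aqe)+\tfrac12|\bar v-ae|^2\le\bar E+2a\langle\eta,e\rangle+a^2|e|^2 .
\]
Taking $e=-\eta/a$ shows that $|\eta|^2\le\bar E$. The $\F_k$-measurable vector $\zeta=(\eta,\sqrt{\bar E-|\eta|^2})\in\R^{d+1}$ thus satisfies $|\zeta|^2=\bar E$ and $E_{k+1}\le|\zeta+a(e_k,0)|^2$. Let $\zeta'$ be the projection of $\zeta$ onto the ball of radius $r\sqrt{1-a}$ about the origin. Then
\[
\big(\sqrt{E_{k+1}}-r\sqrt{1-a}\big)_+\le|\zeta-\zeta'+a(e_k,0)|,\qquad
|\zeta-\zeta'|\le\sqrt{1-a}\,\big(\sqrt E-r\big)_+ .
\]
Square the first inequality and use \eqref{oracle}.
\end{proof}

For a deterministic schedule, define
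\[
\pi_k=\prod_{i<k}(1-a_i),\qquad u_0=0,\quad u_{k+1}=(1-a_k)u_k+a_k^2,\qquad N_k=\big(\sqrt{E_k}-\sqrt{\pi_kE_0}\big)_+ .
\]
Iterating \eqref{diss}, once with $r=0$ and once with $r=\sqrt{\pi_kE_0}$, gives
\begin{equation}\label{iterated}
\E[E_k]\le\pi_kE_0+u_k\sigma^2,\qquad \E[N_k^2]\le u_k\sigma^2 .
\end{equation}

\begin{lemma}[Slowly decreasing learning rates]\label{lem:slow}
If $0<a_k\le1$ and $a_{k+1}^{-1}\le a_k^{-1}+\frac12$ for all $k$, then $u_k\le2a_k$ and $u_{k+1}\le2/(a_k^{-1}+\frac12)$ for all $k$.
\end{lemma}

\begin{proof}
If $u_k\le2a_k$, then $u_{k+1}\le2a_k(1-a_k/2)\le2/(a_k^{-1}+\frac12)\le2a_{k+1}$. The claim follows by induction.
\end{proof}

\subsection{Convergence rate for a prescribed noise budget}

\begin{theorem}\label{thm:upper}
Let $(s_k)_{k\ge0}$ be nonincreasing, with $s_k\ge16/(k+1)$. Define
\[
\frac1{a_k}=\max\Big\{\sqrt\kappa,\ \sup_{j\ge k}\Big(\frac4{s_j}-\frac{j-k}2\Big)\Big\}.
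\]
Then \eqref{ASGD} satisfies, for all $n\ge1$,
\[
\E[f(y_n)-f^*]\le4\exp(-\Sigma_n/8)\,\Delta+s_n\frac{\sigma^2}\mu .
\]
\end{theorem}

\begin{proof}
For $j\ge2k+1$, the term in the supremum is at most $(2k+1-j)/4\le0$. For $k\le j\le2k$ it is at most $4/s_{2k}$. Hence
\[
\tfrac14\min\{s_{2k},q\}\le a_k\le\min\{s_k/4,\,q\}.
\]
The definition also gives $a_{k+1}^{-1}\le a_k^{-1}+\frac12$. So $u_n\le s_n/2$ by Lemma~\ref{lem:slow}. By monotonicity,
\[
\sum_{k<n}a_k\ge\frac18\sum_{j=0}^{2n-1}\min\{s_j,q\}\ge\frac{\Sigma_n}8,
\]
and thus $\pi_n\le e^{-\Sigma_n/8}$. Now combine \eqref{iterated} with $f(y_n)\le2E_n$ and $E_0\le2\Delta$.
\end{proof}

Together with Theorem~\ref{thm:lower}, this proves \eqref{main}. For $s_k=p/(k+1)$ with $p\ge16$ we have $\min\{s_k,q\}\ge p/(k+p\sqrt\kappa)$. So we may take $b_n=4(1+(n+1)/(p\sqrt\kappa))^{-p/8}$, which has the same form as the lower bound in Corollary~\ref{cor:poly}.

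\begin{remark}
The assumption $s_k\ge16/(k+1)$ is needed, apart from its constant, for a regular method to make progress. Indeed, \eqref{moments} and \eqref{apriori} at $\lambda=1$ give $\sqrt{b_k}+\sqrt{2ks_k}\ge1$. Hence $b_k\le\frac14$ forces $s_k\ge1/(8k)$.
\end{remark}

\section{Accelerated method: data-dependent learning rate}\label{sec:adaptive}

\subsection{Definition of the algorithm}
Let $T$ be the smallest positive even integer with $T\ge32\sqrt\kappa\log T$. Then $T\ge32\sqrt\kappa$ and $T=O(\sqrt\kappa\log2\kappa)$. For $j\ge0$ set
\[
t_j=2^jT,\qquad \rho_j=\exp(-qt_j/8).
\]
Since $t/\log t$ is increasing for $t\ge T$, we have
\begin{equation}\label{rho}
\rho_j\le t_j^{-4},\qquad t_j\ge32\sqrt\kappa .
\end{equation}
Divide time into the cycles $[0,t_0)$, $[t_0,t_1)$, $[t_1,t_2),\dots$. The algorithm runs \eqref{ASGD} under three rules.
\begin{enumerate}
\item \emph{Cycles.} In a cycle of length $2l$, the first $l$ steps use the learning rate $q$. The last $l$ steps use $(\sqrt\kappa+i/2)^{-1}$, $i=0,\dots,l-1$.
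\item \emph{Test.} At a step $k\in[t_j,t_{j+1})$, compute $y_k$ and, before querying it, check whether
\[
|y_k-x_{t_j}|\le\rho_j|g_0|/\mu .
\]
\item \emph{Switch.} Let $\tau$ be the first step at which the test fails, with $\tau=\infty$ if it never fails. If $\tau\in[t_j,t_{j+1})$, replace $(x_\tau,v_\tau)$ by $(x_{t_j},v_{t_j})$. Use $a_k=2/k$ for all $k\ge\tau$, recompute $y_\tau$, and make no further tests.
\end{enumerate}
All learning rates lie in $(0,q]$. The radius $\rho_j$ shrinks more slowly than the error of a run with exact gradients. A failed test is therefore evidence that the noise already dominates the initial error. The test is unchanged when all gradients are multiplied by a positive constant, so it remains active for arbitrarily small gradients. This is how the method escapes the linearization of Section~\ref{sec:linear}.

\subsection{Convergence rate for the last iterate}

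\begin{theorem}\label{thm:adaptive}
Let $f$ be $\mu$-strongly convex and $L$-smooth, and let the noise satisfy \eqref{oracle}. The algorithm above satisfies
\[
\E[f(y_n)-f^*]\le e^{-n/(16\sqrt\kappa)}\Delta+\frac{602\,\sigma^2}{\mu n}\qquad\text{for all }n\ge T .
\]
For $n<T$ it satisfies $\E[f(y_n)-f^*]\le4e^{-n/(2\sqrt\kappa)}\Delta+4\sigma^2/\sqrt{\mu L}$.
\end{theorem}

The event $\{\tau=k\}$ belongs to $\F_k$, so the errors $e_k\one_{\{k<\tau\}}$ satisfy \eqref{oracle}. Let $(\tilde x_k,\tilde v_k,\tilde y_k)$ be the process driven by these errors which follows rule (1) forever. It agrees with the algorithm up to the moment of the switch. Let $\tilde E_k$ be its Lyapunov function, and let $\pi_k$, $u_k$ and $N_k$ refer to this process.

At least half of the first $k$ steps use the learning rate $q$, so $\pi_k\le e^{-qk/2}$. The cyclic schedule satisfies the hypothesis of Lemma~\ref{lem:slow}, and the cycle which ends at $t_j$ has $l\ge t_j/4$. Hence
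\begin{equation}\label{cyc}
u_k\le2q,\qquad u_{t_j}\le\frac{16}{t_j},\qquad \sqrt{\tilde E_k}\le\rho_j^2\sqrt{2\Delta}+N_k\quad\text{for }k\ge t_j .
\end{equation}
The next lemma shows that a return to a checkpoint costs only a noise term.

\begin{lemma}[Error at the switch]\label{lem:switch}
Let $B_j=\{t_j\le\tau<t_{j+1}\}$. Then $\E[\tilde E_{t_j}\one_{B_j}]\le33\sigma^2/t_j$.
\end{lemma}

\begin{proof}
By \eqref{cyc} and \eqref{iterated},
\[
\E[\tilde E_{t_j}\one_{B_j}]\le4\rho_j^4\Delta\,\mathbb P(B_j)+2\,\E[N_{t_j}^2]\le4\rho_j^4\Delta\,\mathbb P(B_j)+\frac{32\sigma^2}{t_j}.
\]
It remains to bound the first term by $\sigma^2/t_j$, and we may assume that $\Delta>0$.

Let $N^*$ be the maximum of $N_k$ over $t_j\le k<t_{j+1}$. There are $t_j$ such indices, so $\E[(N^*)^2]\le2t_j\sigma^2$. The points $\tilde x_k$ and $\tilde v_k$, and hence $\tilde y_k$, have norm at most $(2\tilde E_k)^{1/2}$. On $B_j$, the failed test and \eqref{cyc} therefore give
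\[
\rho_j|g_0|<|\tilde y_\tau-\tilde x_{t_j}|\le4\rho_j^2\sqrt\Delta+2\sqrt2\,N^* .
\]
If also $|e_0|^2\le\Delta/2$, then $|g_0|\ge\sqrt{\Delta/2}$ by \eqref{standard}. Since $\rho_j\le1/40$, it follows that $N^*>\rho_j\sqrt\Delta/5$. By Markov's inequality,
\[
\mathbb P(B_j)\le\frac{2\sigma^2}\Delta+\frac{50\,t_j\sigma^2}{\rho_j^2\Delta}\le\frac{52\,t_j\sigma^2}{\rho_j^2\Delta}.
\]
Thus $4\rho_j^4\Delta\,\mathbb P(B_j)\le208\,t_j\rho_j^2\sigma^2\le\sigma^2/t_j$, by \eqref{rho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
For $n<T$ no test has been made. The claim then follows from $f(y_n)\le2E_n$ and \eqref{iterated}, with $\pi_n\le e^{-qn/2}$ and $u_n\le2q$.

Let $t_i\le n<t_{i+1}$. On $\{\tau>n\}$ the test at step $n$ is passed, so \eqref{standard} gives
\[
f(y_n)\le2\tilde E_{t_i}+\kappa\rho_i^2|g_0|^2 .
\]
We have $\E[\tilde E_{t_i}]\le2\rho_i^4\Delta+16\sigma^2/t_i$ and $\E|g_0|^2\le2\kappa\Delta+\sigma^2$. By \eqref{rho}, $6\kappa^2\rho_i\le1$ and $\kappa\rho_i^2\le1/t_i$. Since $t_i>n/2$, we obtain
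\begin{equation}\label{before}
\begin{aligned}
\E[f(y_n)\one_{\{\tau>n\}}]&\le(4\rho_i^4+2\kappa^2\rho_i^2)\Delta+\Big(\frac{32}{t_i}+\kappa\rho_i^2\Big)\sigma^2\\
&\le\rho_i\Delta+\frac{33\sigma^2}{t_i}\le e^{-qn/16}\Delta+\frac{66\sigma^2}n .
\end{aligned}
\end{equation}

Next condition on $\F_k$, on the event $\{\tau=k\}$, where $k\le n$ and $t_j\le k<t_{j+1}$. From step $k$ on, the schedule $a_l=2/l$ is deterministic and satisfies the hypothesis of Lemma~\ref{lem:slow}. Moreover,
\[
\prod_{l=k}^{n-1}\Big(1-\frac2l\Big)\le\prod_{l=k}^{n-1}\Big(\frac l{l+1}\Big)^2=\frac{k^2}{n^2}\le\frac{4t_j^2}{n^2}.
\]
So \eqref{iterated}, started from the restored state, gives on this event
\[
\E[E_n\mid\F_k]\le\frac{4t_j^2}{n^2}\,\tilde E_{t_j}+\frac{4\sigma^2}n .
\]
Sum over $k$, and use $f(y_n)\le2E_n$, Lemma~\ref{lem:switch} and $\sum_{j\le i}t_j\le2n$:
\begin{equation}\label{after}
\E[f(y_n)\one_{\{\tau\le n\}}]\le2\Big(\sum_{j\le i}\frac{4t_j^2}{n^2}\cdot\frac{33\sigma^2}{t_j}+\frac{4\sigma^2}n\Big)\le\frac{536\,\sigma^2}n .
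\end{equation}
Adding \eqref{before} and \eqref{after} proves the theorem.
\end{proof}

\end{document}
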